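# How Many Atoms Survive a Joint Sparsity Penalty?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adding the sum of the $\ell_q$ norms of the atoms to an $\ell_1$ dictionary learning objective lets the data select the dictionary size. This paper asks how large the selected dictionary can be. It studies global minimizers, with no active norm constraint on the dictionary. For signals of dimension $d$ and any norm on the atoms, only $O(dv^{1/3}\log d)$ atoms are nonzero, where $v$ is the vertex index of the norm. This holds for all training sets and all positive penalty parameters. Up to logarithmic factors, the largest possible size is $d^{3/2}$ for $2\le q\le\infty$ and $d^{4/3}$ for $q=1$. The exponent $4/3$ requires atoms whose norms differ by exponentially large factors.**

***Index Terms*—Dictionary Learning, Joint Sparsity, Dictionary Size, Vertex Index, Sparse Matrix Factorization**

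## I. Introduction

The number of atoms is usually fixed before a dictionary is learnt. Yaghoobi, Blumensath and Davies [1, Sec. III-D] proposed to start with too many atoms and remove some of them with a joint sparsity penalty,

$$\min_{D,X}\ \|Y-DX\|_F^2+\lambda\|X\|_1+\theta\sum_{k=1}^N\|\mathbf d_k\|_q. \tag{1}$$

Here $Y\in\mathbb R^{d\times L}$ holds the training samples, $\mathbf d_1,\dots,\mathbf d_N$ are the columns of $D$, and $\lambda,\theta>0$. They single out $q=1,2,\infty$ as cases with explicit dictionary updates.

How many atoms can remain, and does the choice of $q$ matter? Let $N_q(d)$ be the supremum of the number of nonzero atoms in a global minimizer of (1), over all $Y,L,N,\lambda,\theta$. Since $L$ and $N$ are arbitrary, it is not obvious that this number is finite.

In [1] the dictionary is also confined to a norm ball. We omit this constraint, because the last term of (1) already removes the scale ambiguity. Our results are unchanged if the ball contains every $D$ with $\theta\sum_k\|\mathbf d_k\|_q\le\|Y\|_F^2$.

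### Contributions of the paper

We determine the exponent of $N_q(d)$ for all three choices of $q$ in [1].

***Theorem* 1.** *There are absolute constants $c,C>0$ such that, for all large $d$,*

$$\frac{d^{4/3}}{\log^Cd}\le N_1(d)\le Cd^{4/3}\log d,$$

$$\frac{c\,d^{3/2}}{\log^{5/2}d}\le N_q(d)\le Cd^{3/2}\log d\qquad(2\le q\le\infty).$$

*Each lower bound is realized by an instance in which every global minimizer has at least that many nonzero atoms. For $1<q<2$, $N_q(d)\le Cd^{5/3-1/(3q)}\log d$.*

The main result is the case $q=1$, which is matrix factorization with an entrywise $\ell_1$ penalty on both factors. Only $O(d)$ atoms of comparable norm can then be optimal. However, almost that many fit into a subspace of dimension about $d^{2/3}$. About $d^{1/3}$ such subspaces can be used at separate scales, and we prove that no arrangement does essentially better.

### Organization of the paper

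Section II reviews earlier work. Section III proves an upper bound for every norm, and Section IV proves the lower bounds. The construction for $q=1$ is analyzed in Appendices A and B.

### Notation

Atoms are written in bold. The rows and columns of $X$ are $x^k$ and $x_i$, both treated as column vectors. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ are the entrywise $\ell_1$, nuclear and spectral norms. The map $\mathrm{off}(\cdot)$ deletes the diagonal. We put $\kappa=\log d$, and $c,C$ are positive absolute constants that may change between lines.

## II. Earlier Work on the Dictionary Size

With unit-norm atoms and unrestricted size, an optimal $\ell_1$ dictionary can simply copy the training samples. This was shown by Bach, Mairal and Ponce [2], and Dorrell [3] uses it to explain unending feature splitting in sparse autoencoders. Width bounds for related convex problems, such as those in [4], grow with the number of samples. Other methods for pruning atoms appear in [5], [6]. We know of no published bound for (1) that depends only on $d$.

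Our upper bound uses the *vertex index* of Bezdek and Litvak [7]. For a normed space $\mathcal X$, this is the infimum $v$ of the sum of the norms of the vertices of a polytope containing the unit ball. Such vertices have norm at least one, so the sum also bounds their number. Gluskin and Litvak [8] proved that

$$v\le24(\dim\mathcal X)^{3/2}. \tag{2}$$

A scaled cross-polytope gives $v\le2d^{2-1/q}$ for $\ell_q^d$. Every quotient of $\ell_1^d$ has $v\le2d$.

## III. An Upper Bound for Every Norm

Call a list of $M$ nonzero atoms *irreducible* if its symmetric convex hull is not contained in that of a list of at most $M$ vectors with smaller total norm. The nonzero atoms of a global minimizer of (1) are irreducible. Otherwise, expanding them in the second list would preserve $DX$, would not increase $\|X\|_1$, and would reduce the last term.

***Theorem* 2.** *In a normed space of dimension $d$ and vertex index $v$, an irreducible list satisfies*

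$$M\le Cd\,v^{1/3}\log(2d)\qquad\text{and}\qquad M\le Cv\log(2\Delta),$$

*where $\Delta$ is the ratio of its largest norm to its smallest.*

*Proof:* Let $r_k=\|\mathbf d_k\|$, $K=\mathrm{conv}(\pm\mathbf d_k)$ and $T(r)=\{k:r_k\le r\}$. Assume $M\ge26v$, and let $r_0$ be the least $r$ for which $T(r)$ has at least $26v$ elements. For $r\ge r_0$ we give two replacements for the atoms in $T(r)$.

First, enclose the ball of radius $r$ using at most $2v$ vectors of total norm at most $2vr$. Irreducibility gives

$$\sum_{k\in T(r)}r_k/r\le2v. \tag{3}$$

Integrating against $dr/r$ over $[r_0,2\max r_k]$ proves the second bound.

For the other replacement, John's theorem gives a Euclidean norm with $|x|\le\|x\|\le\sqrt d|x|$, and an ellipsoid with $\mathcal E\subset K\subset\sqrt d\,\mathcal E$. Let $\sigma_ie_i$ be its nonzero semi-axes, and put $\Lambda=102d^2$. Let $V_+$, $V_0$, $V_-$ be spanned by the axes with $\sigma_i>\Lambda r$, with $r/\Lambda\le\sigma_i\le\Lambda r$, and with $\sigma_i<r/\Lambda$, respectively. Write $m(r)=\dim V_0$.

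Give $V_0$ the quotient norm modulo $V_+$. By (2), its unit ball is enclosed by at most $25m(r)^{3/2}$ vectors of total norm at most $25m(r)^{3/2}$. Lift them, preserving norms, to vectors $g_j\in V_0+V_+$.

For $k\in T(r)$, the $V_-$ component $\mathbf d_k^-$ has norm at most $dr/\Lambda\le r$. The $V_0$ component therefore has quotient norm at most $2r$, and

$$\mathbf d_k=2r\sum_j\alpha_jg_j+\mathbf d_k^-+w,\qquad\|\alpha\|_1\le1,\quad w\in V_+.$$

Here $|w|\le51d^{3/2}r$, so $w\in K/2$. Also $\sum_i|\langle\mathbf d_k,e_i\rangle|/\sigma_i\le d$.

Replace the atoms in $T(r)$ by the vectors $8rg_j$ and the vectors $4d\sigma_ie_i\in V_-$. The new symmetric hull $K'$ satisfies $K\subset K'/2+K/2$. Comparing support functions gives $K\subset K'$.

If $m(r)^{3/2}\le v$, this uses at most $25v+d\le26v$ vectors. Otherwise we use (3). In both cases,

$$\sum_{k\in T(r)}\frac{r_k}r\le200v^{1/3}m(r)+4d^{3/2}\sum_{\sigma_i<r/\Lambda}\frac{\sigma_i}r.$$

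Integrate against $dr/r$ over $[r_0,\infty)$. Each atom with $r_k\ge r_0$ contributes one on the left, and each axis contributes $2\log\Lambda$ to the integral of $m(r)$. Thus

$$M-26v\le400dv^{1/3}\log\Lambda+d.$$

Finally, (2) gives $v\le Cdv^{1/3}$. ■

This proves all the upper bounds in Theorem 1. For $q=1$ it also shows that a dictionary with $M\ge Cd$ atoms has $\Delta\ge e^{cM/d}$.

## IV. Lower Bounds

### A. Exact Factorizations

Let $\mathcal X$ be a finite-dimensional normed space. A factorization $Y=DX$, with any finite number of atoms, has *cost* $\sum_k\|\mathbf d_k\|+\|X\|_1$. Theorem 2 bounds the size of a minimizer for every prescribed number of columns. Hence optimal factorizations exist and, after padding with zero atoms, form a compact set.

We discard zero atoms and identify factorizations that differ by signs and order. An optimal factorization satisfies

$$r_k:=\|\mathbf d_k\|=\|x^k\|_1,\qquad\|x_i\|_1\le2\|y_i\|^{1/2}. \tag{4}$$

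The equality follows by rescaling an atom, and the inequality by giving $y_i$ a new atom. Moreover, no atom lies in the symmetric convex hull of the others. So no two atoms are parallel, and $e_k$ is the unique representation of $\mathbf d_k$ with least $\ell_1$ norm.

***Definition* 1.** Put $Y_D=D\,\mathrm{diag}(r_k)$. The dictionary $D$ is *reproducible* if $(D,\mathrm{diag}(r_k))$ is the only optimal factorization of $Y_D$. Let $\mathcal N(\mathcal X)$ be the largest size of a reproducible dictionary.

It suffices to bound $\mathcal N(\ell_q^d)$ from below. To see this, take $Y=Y_D$ for a reproducible $D$ with $M$ atoms, fix $N\ge M$, and let $\lambda=\theta\to0$ in (1). The minimizers stay bounded, and their limit points are optimal factorizations of $Y_D$. For small $\lambda$, every minimizer therefore has at least $M$ nonzero atoms.

***Lemma* 1.** *Every $Y$ has an optimal factorization with a reproducible dictionary. Every subset of a reproducible dictionary is reproducible.*

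*Proof:* Let $\mathcal O(Y)$ be the compact set of optimal dictionaries. For an optimal $(D,X)$, write $X=\mathrm{diag}(r_k)\bar X$. The rows of $\bar X$ have unit $\ell_1$ norm, so any factorization $Y_D=D'X'$ gives $Y=D'(X'\bar X)$ at no greater cost. Consequently,

$$D\in\mathcal O(Y_D)\subset\mathcal O(Y).$$

By compactness and Zorn's lemma, some $D\in\mathcal O(Y)$ makes $\mathcal O(Y_D)$ minimal under inclusion.

Let $(D',X')$ be optimal for $Y_D$. Minimality gives an optimal factorization $Y_{D'}=DX''$. Then $Y_D=D(X''\bar X')$ is also optimal. It follows that $X''\bar X'=\mathrm{diag}(r_k)$, and that no cancellation occurs in this product.

Each atom of $D'$ is therefore parallel to an atom of $D$ and is used only by the corresponding sample. As no two atoms are parallel, (4) shows that $(D',X')$ is the diagonal factorization.

For the last assertion, extend any competing factorization for a subset by the remaining diagonal terms. ■

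### B. Stacking Dictionaries at Separate Scales

***Lemma* 2.** *If a reproducible dictionary $D_1$ has $M_1$ atoms and spans $F$, then $\mathcal N(\mathcal X)\ge M_1+\mathcal N(\mathcal X/F)$.*

*Proof:* Take a largest reproducible dictionary in $\mathcal X/F$ and lift it to $D_2$, preserving norms. Let $V_1,V_2$ be the two diagonal costs. The data $[Y_{D_1},\epsilon^2Y_{D_2}]$ have optimal cost at most $V_1+\epsilon V_2$.

Consider optimal factorizations of these data as $\epsilon\to0$. By compactness and reproducibility, they can be written as

$$D=[A,B],\qquad X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}.$$

Here $A\to D_1$, $X_{11}$ tends to an invertible diagonal matrix, and all other blocks tend to zero. Let $b$ be the total norm of the atoms in $B$. We have

$$A=(Y_{D_1}-BX_{21})X_{11}^{-1}.$$

Comparison with the factorization $(Y_{D_1}X_{11}^{-1},X_{11})$ shows that $(A,X_{11})$ costs at least $V_1-o(b)$. Hence

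$$(1-o(1))b+\|X_{12}\|_1+\|X_{21}\|_1+\|X_{22}\|_1\le\epsilon V_2.$$

Modulo $F$,

$$\epsilon^2Y_{D_2}=B(X_{22}-X_{21}X_{11}^{-1}X_{12}).$$

Every limit point of $(B/\epsilon,X_{22}/\epsilon)$ thus factors $Y_{D_2}$ in $\mathcal X/F$ at cost at most $V_2$. So $B$ eventually has at least $\mathcal N(\mathcal X/F)$ nonzero atoms. Lemma 1 completes the proof. ■

### C. The Case $2\le q\le\infty$

***Proposition* 1.** For large $d$ and $2\le q\le\infty$, $\mathcal N(\ell_q^d)\ge cd^{3/2}\kappa^{-5/2}$.

*Proof:* Rescale the norm so that sign vectors have norm one. It then dominates $|\cdot|/\sqrt d$. For a small constant $\epsilon$, put $R=\sqrt{\epsilon d/\kappa}$ and $n=\lfloor\epsilon Rd/\kappa\rfloor$.

Suppose every $d\times n$ sign matrix has an optimal factorization with $M\le\epsilon n/\kappa$ atoms. Its cost is at most $2n$. By (4), $\|x_i\|_1\le2$ and at most $n/R$ atoms have norm above $R$.

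Record all atoms, and all coefficients on these large atoms, to precision $d^{-4}$. For the other atoms use Maurey's sampling argument [9]. Their contribution to each sample is within $\sqrt d/20$ of an average of $t=\lceil1600R^2\rceil$ vectors from $\{0,\pm2\mathbf d_k\}$. Record these choices too.

The record has at most

$$C\kappa(Md+n^2/R+nt)\le C\epsilon nd$$

bits. It determines each sample within distance $\sqrt d/10$, and hence up to $d/100$ sign errors. This accounts for at most $2^{(C\epsilon+1/10)nd}<2^{nd}$ matrices, a contradiction. Now apply Lemma 1. ■

### D. The Case $q=1$

Here a counting argument is not enough. Optimal atoms may leave the span of the data, which would use up the dimensions needed for later applications of Lemma 2. The next proposition controls both their number and their span.

***Proposition* 2.** Let $d$ be large and let $F\subset\mathbb R^d$ have dimension at most $d\kappa^{-14}$. Then $\ell_1^d/F$ contains a reproducible dictionary with at least $d\kappa^{-C}$ atoms and rank at most $d^{2/3}\kappa^C$.

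The proof is in Appendix B. Start with $F=0$, and repeatedly add the span of the dictionary supplied by the proposition. At least $d^{1/3}\kappa^{-C-14}$ steps are possible. Lemma 2 gives

$$\mathcal N(\ell_1^d)\ge d^{4/3}\kappa^{-2C-14},$$

which completes the proof of Theorem 1.

## V. Conclusions

Without an active norm constraint, the joint sparsity penalty limits an optimal dictionary to a size polynomial in the signal dimension. The exact exponent is $3/2$ for $q\ge2$ and $4/3$ for $q=1$.

These are worst-case statements about global minimizers, and they do not describe other fixed points of the majorization algorithm. We have not determined the powers of the logarithm, or a matching lower bound for $1<q<2$.

## Appendix A: Dual Certificates for a Low-Rank Random Matrix

Throughout, $d$ is large, $d^{2/3}\le m\le\min(n,d')$, and $n,d'\le d$. Put $\mu=\sqrt{2/\pi}$.

The first lemma combines Beck's partial colouring idea [10] with a sequential coupling of the kind used in transportation inequalities [11].

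***Lemma* A.1.** *Let $u_1,\dots,u_k\in\mathbb R^{d'}$ have $\ell_1$ norms at most $d^3$. A standard Gaussian vector $y$ can be coupled with $w\in[-1,1]^{d'}$ so that:*

- *$(y,w)$ and $(-y,-w)$ have the same law;*
- *$|\langle u_j,w\rangle|\le d^{-10}$ for all $j$;*
- *$w$ is the average of two sign vectors, each uniformly distributed;*
- *$\mathbb E(\|y\|_1-\langle w,y\rangle)\le Ck\kappa$.*

*Proof:* First fix a nonempty $S\subset\{\pm1\}^{d'}$. Generate a uniform $\sigma\in S$ sequentially. If $p_a$ is the conditional probability that $\sigma_a=1$, choose $\sigma_a=1$ when $y_a$ exceeds its $(1-p_a)$-quantile.

With $\varphi,\Phi$ the normal density and distribution function, the conditional mean of $|y_a|-\sigma_ay_a$ is

$$2\varphi(0)-2\varphi(\Phi^{-1}(p_a))\le C(p_a-1/2)^2.$$

By Pinsker's inequality and the entropy chain rule,

$$\mathbb E(\|y\|_1-\langle\sigma,y\rangle)\le C\log(2^{d'}/\#S).$$

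Partition the sign vectors by the values of $\lfloor d^{10}\langle u_j,\sigma\rangle\rfloor$. There are at most $d^{Ck}$ cells. Independently of $y$, choose a cell $S$ with probability proportional to its size. Apply the coupling to $S$ and to $-S$ with the same $y$, and average the two sign vectors. Finally, multiply $(y,w)$ by an independent random sign. ■

A *request* consists of:

1. vectors $u_1,\dots,u_k$ as in Lemma A.1;
2. for each integer $1\le s\le m/\kappa^3$, a set $\mathcal T_s$ of at most $d^{5s}$ pairs in $\mathbb R^{d'}\times\mathbb R^n$;
3. an $n\times n$ matrix $O$ with zero diagonal.

Put $\ell=C_0\sqrt\kappa$, where $C_0$ is a sufficiently large absolute constant.

***Lemma* A.2.** *Fix a family of requests with positive integer weights, at most $e^H$ of which have weight $H$. There is a $d'\times n$ matrix $\Xi$ of rank at most $m$ whose columns satisfy*

$$\|\xi_i\|_1=\mu d'\big(1+O(\sqrt{\kappa/d'})\big). \tag{5}$$

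*Moreover, for each request of weight $H$ there is a matrix $W$, with columns $w_i\in[-1,1]^{d'}$, such that:*

*(a) $|\langle u_j,w_i\rangle|\le d^{-10}$ for all $i,j$;*

*(b) $|u^TWv|\le\ell\sqrt s\,|u||v|$ for all $s$ and $(u,v)\in\mathcal T_s$;*

*(c) $\|\Xi\|_1-\langle W,\Xi\rangle\le C\kappa(nk+dH/m+m^2)$;*

*(d) $|\langle WO,\Xi\rangle|\le Cd\|O\|_F(1+\sqrt{\kappa H/m})$.*

*Proof:* Let $\Gamma\in\mathbb R^{d'\times m}$ and $G\in\mathbb R^{m\times n}$ be independent standard Gaussian matrices. Normalize the columns of $G$ to obtain $\hat G$, and put $\Xi=\Gamma\hat G$. Call $(\Gamma,G)$ *typical* if (5) holds and:

- all columns of $G$ have length at least $\sqrt m/2$;
- all $m\times m$ submatrices of $\Gamma/\sqrt m$ and $\hat G$ have spectral norm at most $C\sqrt\kappa$;
- for every $t>0$, each row and column of $\Xi$ has at most $C(td+\kappa)$ entries of modulus at most $t$.

Gaussian norm bounds and Chernoff bounds show that this has probability $1-o(1)$. For the last condition use dyadic $t$. The entries of a column are independent given $G$, and those of a row are independent given $\Gamma$.

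*1) A certificate for an independent copy.* Fix a request and an independent copy $(\Gamma',G')$, with matrix $\Xi'$. Each $\xi_i'$ is standard Gaussian. Generate the $w_i$ conditionally independently, using the law of $w$ given $y=\xi'_i$ from Lemma A.1. Then (a) holds. The joint law is invariant under changing the signs of $\xi_i'$ and $w_i$ together, for any single $i$.

We use the following case of the Gaussian Hölder inequality [12, Theorem 1]. If standard Gaussian vectors $y_i$ are jointly Gaussian with joint covariance at most $2I$, then, for nonnegative $f_i$,

$$\mathbb E\prod_if_i(y_i)\le\prod_i\big(\mathbb Ef_i(y_i)^2\big)^{1/2}.$$

Let $u,v$ be unit vectors and $p=\lceil4s\kappa\rceil$. In the expansion of $\mathbb E(u^TWv)^{2p}$, only monomials $\prod_i\langle u,w_i\rangle^{2a_i}$ with $\sum a_i=p$ survive. Each involves at most $p$ columns. The Gram matrix of those columns of $\hat G'$ is at most $2I$, except with probability $2e^{-cm}$. Conditioning on $G'$ therefore gives

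$$\mathbb E\prod_i\langle u,w_i\rangle^{2a_i}\le\prod_i\big((4a_i-1)!!\big)^{1/2}+2d^pe^{-cm}\le C^p\prod_i(2a_i-1)!!.$$

Comparison with Gaussian moments yields $\mathbb E(u^TWv)^{2p}\le(Cp)^p$. By Markov's inequality, each test in (b) fails with probability at most $d^{-8s}$. Thus (b) holds with probability $1-o(1)$.

The sign symmetry also gives

$$\mathbb E\|WO\|_F^2\le d\|O\|_F^2,\qquad\mathbb E\langle WO,\Xi'\rangle^2\le2d^2\|O\|_F^2.$$

Hence, with probability at least $1/2$, the copy is typical and admits a $W$ satisfying (a), (b) and

$$\|\Xi'\|_1-\langle W,\Xi'\rangle\le Cnk\kappa,\quad\|WO\|_F\le C\sqrt d\|O\|_F,\quad|\langle WO,\Xi'\rangle|\le Cd\|O\|_F. \tag{6}$$

*2) Transfer to one fixed matrix.* By Gaussian concentration, $(\Gamma,G)$ lies within Euclidean distance $C\sqrt H$ of such a copy, except with probability $e^{-3H}$. A union bound gives a typical $(\Gamma,G)$ for which this holds for every request. We use the certificate of the nearby copy.

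Write $\Xi-\Xi'=E^1+E^2$, where

$$E^1=(\Gamma-\Gamma')\hat G,\qquad E^2=\Gamma'(\hat G-\hat G').$$

Assign to each row of $E^1$ the length $t$ of the corresponding row of $(\Gamma-\Gamma')/\sqrt m$. Assign to each column of $E^2$ the length $t$ of the corresponding column of $\hat G-\hat G'$. These numbers satisfy $\sum t^2\le CH/m$.

In such a row or column, any $m$ entries have Euclidean norm at most $Ct\sqrt{m\kappa}$. Thus $\|\Xi-\Xi'\|_F^2\le C\kappa dH/m$, and (6) proves (d).

For $|w|\le1$, separating the cases $|y|\ge2|y-y'|$ and $|y|<2|y-y'|$ gives

$$|y|-wy\le2(|y'|-wy')+4|y-y'|\,\mathbf 1_{\{|y|<2|y-y'|\}}.$$

To prove (c), it remains to sum $|E^j_{ai}|$ over the entries with $|\Xi_{ai}|\le4|E^j_{ai}|$, for $j=1,2$.

In each row of $E^1$ or column of $E^2$, the largest $m$ entries contribute at most $Ctm\sqrt\kappa$. The others have modulus at most $Ct\sqrt\kappa$, and by typicality at most $C(t\sqrt\kappa d+\kappa)$ of them are counted. The contribution is therefore at most $C\kappa(dt^2+m^2/d)$. Summing proves (c). ■

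## Appendix B: Proof of Proposition 2

Choose a prime $h\in[\kappa^5,2\kappa^5]$, and put

$$d'=\Big\lfloor\frac d{20h^2}\Big\rfloor,\qquad\tau=\kappa^{-\alpha},\qquad n=\lfloor d\kappa^{-\gamma}\rfloor,\qquad m=\lceil d^{2/3}\kappa^\gamma\rceil.$$

The constants $\alpha$ and then $\gamma$ will be chosen large. Exponents written as $O(1)$ depend on neither.

We construct $n$ samples spanning at most $h^2m$ dimensions. A dual certificate will show that an optimal factorization gives almost every sample its own atom.

### A. Removing the Subspace

***Lemma* B.1.** *There are a set $A$ of $h^2d'$ coordinates and a linear map $\Pi:\mathbb R^d\to\mathbb R^A$ such that $\Pi F=0$, $\|\Pi\|_{op}\le2$, and*

$$\Pi e_a=e_a\quad(a\in A),\qquad|\Pi e_a|\le\kappa^{-6}\quad(a\notin A).$$

*Proof:* If $F=0$, use a coordinate projection. Otherwise we use a regularized form of Lewis's change of density [13]. Put $\eta=\kappa^{-13}$, and let $\phi(0)=0$ and $\phi'(t)=t/\max(t,\eta)$.

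Let $f_a$ be the rows of a basis matrix for $F$. Minimize the coercive function $\sum_a\phi(|Tf_a|)-\log\det T$ over matrices with positive determinant. For $v_a=Tf_a$ and $\omega_a=\max(|v_a|,\eta)$, stationarity gives

$$\sum_av_av_a^T/\omega_a=I.$$

Taking traces shows that at least $d/2$ indices have $|v_a|\le\eta$. Select each of these independently with probability $1/8$. By the matrix Chernoff inequality [14], the selected terms sum to at most $I/2$, except with probability $d(e/4)^{1/(2\eta)}$. With high probability at least $d/20$ indices are selected. Let $A$ consist of $h^2d'$ of them.

Then $\sum_{a\in A}v_av_a^T\preceq\eta I/2$, and $S=\sum_{j\notin A}v_jv_j^T/\omega_j\succeq I/2$. For $j\notin A$, define

$$\Pi e_j=-\big(v_a^TS^{-1}v_j/\omega_j\big)_{a\in A}.$$

Substitution gives $\Pi F=0$. Since $|v_j|\le\omega_j$, we have $|\Pi e_j|\le\sqrt{2\eta}$. Since $\omega_j\ge\eta$, the columns outside $A$ form a matrix of spectral norm at most $\sqrt{\eta/2}\sqrt{2/\eta}=1$. ■

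### B. Distance from One Atom per Sample

Let $X$ have $n$ columns. Choose an entry of largest modulus in each row and in each column. Let $X^0$ retain the nonzero entries chosen twice, which form a matching. Call a column *good* if its entry in $X^0$ has modulus in $[2/3,3/2]$. Define

$$\delta(X)=\|X-X^0\|_1+\#\{\text{columns that are not good}\}.$$

With $g(t)=1/\max(|t|,1/3)$, put

$$Q=g\big((X^TX)^{1/2}\big),\qquad U=XQ,\qquad\pi_i=\sum_kU_{ki}^2\sum_{j\ne i}U_{kj}^2.$$

Then $\|Q\|_{op}\le3$ and $\|U\|_{op}\le1$.

***Lemma* B.2.** *We have*

$$\mathrm{tr}\,Q+\|X\|_1\ge2n+c\,\delta(X),\qquad\|\mathrm{off}(Q)\|_F^2+\sum_i\sqrt{\pi_i}\le C\delta(X).$$

*Proof:* Every vector satisfies $\|x\|_1-|x|\ge(\|x\|_1-\|x\|_\infty)/2$. The nuclear norm is bounded by the sum of the column lengths, and also by the sum of the row lengths. Hence

$$\|X-X^0\|_1\le4(\|X\|_1-\|X\|_*).$$

On $[0,\infty)$, the function $\psi(t)=t+g(t)-2$ is nonnegative and 8-Lipschitz. It is at least $1/6$ outside $[2/3,3/2]$. Let $\sigma_1,\dots,\sigma_n$ be the singular values of $X$, padded with zeros if necessary. Mirsky's inequality [15] bounds their $\ell_1$ distance from those of $X^0$ by $\|X-X^0\|_*$. So at most $6\sum_i\psi(\sigma_i)+48\|X-X^0\|_1$ columns are not good. The first assertion now follows from

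$$\mathrm{tr}\,Q+\|X\|_1-2n=\sum_i\psi(\sigma_i)+\|X\|_1-\|X\|_*.$$

Let a good column $i$ be matched to row $k$, with entry $x>0$ after a sign change. Let $\nu_i$ be the sum of the moduli of the other entries in this row and column. For

$$\mathcal H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad v=(e_k,e_i),$$

we have $|\mathcal Hv-xv|\le\nu_i$. Apply the spectral theorem to the 9-Lipschitz function $g(t)$ and the 3-Lipschitz function $tg(t)$. This gives

$$|Qe_i-e_i/x|\le9\nu_i,\qquad|Ue_i-e_k|\le3\nu_i,\qquad|U^Te_k-e_i|\le3\nu_i.$$

In particular, $\pi_i\le18\nu_i^2$. Every column satisfies $\pi_i\le1$ and $|Qe_i|\le3$. Summing, and using $\sum\nu_i\le2\|X-X^0\|_1$, proves the second assertion. ■

### C. Separating the Samples

Split $A$ into blocks of size $d'$ indexed by $b\in\mathbb F_h^2$, and let $\Pi_b$ be the corresponding rows of $\Pi$. As in the designs of [16], assign to each sample $i$ a different polynomial over $\mathbb F_h$ of degree at most $\kappa$. Put $i\in I_b$ when $b$ is on its graph.

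Each sample belongs to $h$ blocks, and two samples share at most $\kappa$ blocks. Let $J_b$ be the diagonal indicator matrix of $I_b$.

***Lemma* B.3.** *There are matrices $R_b=J_bR_bJ_b$ with $\|R_b\|_{op}\le1$ such that*

$$\frac1h\sum_b\|J_b-R_b\|_*\le C\kappa^{-1/2}\delta(X). \tag{7}$$

*Moreover, for each row $u^k$ of $U$ there is a decomposition*

$$R_bu^k=te_i+v_{k,b},\qquad|t|+\ell|v_{k,b}|\le1. \tag{8}$$

*Proof:* Put $\epsilon=1/(2\ell)$ and $K=2\ell/\epsilon^2$. Fix $b$ and work on the coordinates $I_b$. Define

$$p_{b,i}^2=\sum_kU_{ki}^2\sum_{j\in I_b\setminus\{i\}}U_{kj}^2,\qquad T=\mathrm{diag}\big((1-Kp_{b,i})_+\big).$$

Write each restricted row as $u=u_ie_i+u'$, where $u_i$ has largest modulus. Call the row *crowded* if $|u'|>\epsilon$. Set

$$S=\sum_{u\text{ crowded}}(Tu)(Tu)^T,\qquad P=S(S+\epsilon^2I)^{-1},\qquad R_b=(I-P)T.$$

A crowded row retains length greater than $\epsilon$ after any one entry is deleted. Thus $S_{ii}\le p_{b,i}^2/\epsilon^2$, and

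$$|Pe_i|^2\le P_{ii}\le\min(1,p_{b,i}^2/\epsilon^4).$$

For a crowded row, $|R_bu|^2\le\|(I-P)S(I-P)\|_{op}\le\epsilon^2/4$, which gives (8) with $t=0$.

For any other row, take $t=T_{ii}u_i$. Then

$$|t|+\ell|v_{k,b}|\le|u_i|T_{ii}(1+Kp_{b,i}/2)+\ell|u'|.$$

This is at most one if $T_{ii}=0$ or $|u_i|\le1/2$. Otherwise $|u'|\le2p_{b,i}$, and it is at most $1-Kp_{b,i}/2+2\ell p_{b,i}\le1$.

Finally,

$$\|J_b-R_b\|_*\le\mathrm{tr}(I-T)+\mathrm{tr}\,P\le2K\sum_{i\in I_b}p_{b,i}.$$

The overlap bound gives $\sum_{b:\,i\in I_b}p_{b,i}^2\le\kappa\pi_i$. Since $K\sqrt{\kappa/h}\le C\kappa^{-1/2}$, Cauchy–Schwarz and Lemma B.2 prove (7). ■

### D. The Training Set and Its Certificate

*1) Choice of the data.* A *label* is a pair $(\hat D,\hat X)$ of sizes $d\times d^2$ and $d^2\times n$, with entries in $d^{-10}\mathbb Z\cap[-2d,2d]$. Construct $Q,U,R_b$ from $\hat X$. For each label and block $b$, make the following request.

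- The vectors are $\Pi_b\hat{\mathbf d}_k$, for the nonzero columns of $\hat D$.
- The set $\mathcal T_1$ contains all $(e_a,v_{k,b})$ and all $(\Pi_be_a,R_bu^k)$.
- Each $\mathcal T_s$ contains all $(\Pi_bu,R_bQv)$, where $u,v$ have entries in $\{0,\pm1\}$ and at most $s$ nonzero entries each.
- The matrix is $O_b=\mathrm{off}(R_bQJ_b)$.

A label with $z$ nonzero entries can be given weight $H=\lceil C(z+1)\kappa\rceil$. Let $\Xi$ be supplied by Lemma A.2. Define $Y$ to be zero outside $A$, with blocks

$$Y_b=\frac{\Xi J_b}{h\mu d'}.$$

Its rank is at most $h^2m$. By (5), $\|y_i\|_1=1+O(\sqrt{\kappa/d'})$. Giving each sample its own atom therefore costs at most $2n+O(m)$.

Use Lemma 1 to choose an optimal factorization in $\ell_1^d/F$ with a reproducible dictionary. Lift its atoms to $\mathbb R^d$, preserving norms. Then $Y=\Pi DX$, $\sum r_k\le2n$, and all coefficients have modulus at most 3. By Theorem 2 there are at most $Cd^{4/3}\kappa$ atoms.

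*2) The label of this factorization.* Put

$$\rho_k=\max(1,r_k),\qquad s_k=\lceil\rho_k^2/\tau\rceil,\qquad\beta_k=r_k-\|x^k\|_\infty.$$

Call an atom *large* if $s_k>m/\kappa^3$. For a large atom, retain all entries of $\mathbf d_k$ and $x^k$. For any other atom, retain the entries of $\mathbf d_k$ exceeding $\rho_k/s_k$ in modulus, and the $s_k+1$ largest entries of $x^k$.

Round the retained entries toward zero to the grid, and pad with zeros. This gives a label $(\hat D,\hat X)$. Write $\check D=D-\hat D$ and $\check X=X-\hat X$. Both splittings preserve the $\ell_1$ norm additively. Define

$$B=\delta(\hat X)+\|\check X\|_1+\|\hat D\|_1.$$

Then $\sum\beta_k\le B$, and $r_k\le2\beta_k$ whenever $r_k>6$. Our aim is to prove $B=O(m)$.

Let $k_0$ count the nonzero columns of $\hat D$. Such a column has either $\beta_k\ge3$ or $\|\hat{\mathbf d}_k\|_1\ge c\tau$. Hence $k_0\le CB/\tau$.

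An atom with $r_k\le6$ contributes $O(1/\tau)$ entries to the label. Any other atom that is not large contributes $O(r_k\sqrt{m/\tau})$. A large atom contributes at most $2d$ and has $r_k\ge c\sqrt{\tau m/\kappa^3}$. Consequently,

$$z\le\frac{C\kappa^{3/2}}\tau\Big(d^{4/3}+\frac{Bd}{\sqrt m}\Big),\qquad\frac Hm\le\kappa^{O(1)}\tau^{-1}\kappa^{-\gamma}(B+m). \tag{9}$$

Let $W_b$ be the certificates for this label, and form $Z$ from the blocks $Z_b=W_bR_bQ$.

*3) An upper bound for $\langle Z,Y\rangle$.* Expand

$$\langle Z,Y\rangle=\sum_k\Big(\langle\Pi\hat{\mathbf d}_k,Zx^k\rangle+\langle\Pi\check{\mathbf d}_k,Z\hat x^k\rangle+\langle\Pi\check{\mathbf d}_k,Z\check x^k\rangle\Big).$$

By Lemma A.2(a), the first terms sum to $o(1)$.

We have $Z_b\hat x^k=W_bR_bu^k$. For $a\in A$, (8) and Lemma A.2(b) give $|\langle\Pi e_a,Z\hat x^k\rangle|\le1$. For $a\notin A$, the same quantity is at most

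$$\ell\sum_b|\Pi_be_a|\le\ell h\kappa^{-6}\le1.$$

The second term is therefore at most $\|\check{\mathbf d}_k\|_1=r_k-\|\hat{\mathbf d}_k\|_1$.

For large atoms, the third terms contain only rounding errors and sum to $o(1)$. For any other atom, put $\beta_k'=\beta_k+d^{-5}$. Both $s_k\check{\mathbf d}_k/\rho_k$ and $s_k\check x^k/\beta_k'$ have $\ell_\infty$ norm at most one and $\ell_1$ norm at most $s_k$. They are thus convex combinations of the sparse sign vectors used in $\mathcal T_{s_k}$. Lemma A.2(b) bounds the third term by

$$\frac{\rho_k\beta_k'}{s_k^2}\cdot6h^2\ell s_k^{3/2}\le6h^2\ell\sqrt\tau\,\beta_k'.$$

Altogether,

$$\langle Z,Y\rangle\le\sum_kr_k-\|\hat D\|_1+\kappa^{O(1)}\sqrt\tau\,(B+1)+o(1). \tag{10}$$

*4) A lower bound for $\langle Z,Y\rangle$.* We have

$$\langle Z,Y\rangle=\frac1{h\mu d'}\sum_b\langle W_bR_bQJ_b,\Xi\rangle.$$

Split $R_bQJ_b$ into its diagonal and $O_b$. The diagonal entries have modulus at most 3. By (5) and Lemma A.2(c), they contribute at least

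$$\frac1h\sum_b\mathrm{tr}(R_bQ)-O(m)-\kappa^{O(1)}\Big(\frac{nk_0}d+\frac Hm+\frac{m^2}d\Big).$$

Since $\sum_bJ_b=hI$, (7) shows that the first term is at least $\mathrm{tr}\,Q-C\kappa^{-1/2}B$.

Lemma B.2, (7) and the inequality $\|J_b-R_b\|_F^2\le2\|J_b-R_b\|_*$ give $\|O_b\|_F^2\le\kappa^{O(1)}B$. By Lemma A.2(d), the off-diagonal contribution has modulus at most

$$\kappa^{O(1)}\sqrt B\,\big(1+\sqrt{H/m}\big).$$

Using (9) and $k_0\le CB/\tau$, we obtain

$$\langle Z,Y\rangle\ge\mathrm{tr}\,Q-O(m)-\big(o(1)+\kappa^{O(1)}\tau^{-1}\kappa^{-\gamma/2}\big)(B+m). \tag{11}$$

Choose $\alpha$ so that the coefficient of $B$ in (10) tends to zero. Then choose $\gamma$ to do the same in (11). Combining these inequalities with Lemma B.2 gives

$$\sum_kr_k+\|X\|_1\ge2n+cB-o(B)-O(m).$$

The optimal cost is at most $2n+O(m)$, so $B=O(m)$.

### E. The Span of the Matched Atoms

Let $\mathcal G$ consist of the good columns of $\hat X$ whose matched row of $X$ has $\ell_1$ mass at most $1/10$ outside the matched entry. All but $O(B)$ columns belong to $\mathcal G$, so it has at least $n/2$ elements. Let $D_{\mathcal G}$ be the corresponding atoms. By Lemma 1, they form a reproducible dictionary.

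Only $O(B)$ other atoms have norm at least $1/10$. Indeed, each is either matched to a column outside $\mathcal G$, or is unmatched and has its whole row counted in $B$.

An atom with $r_k<1/10$ is not used by any sample in $\mathcal G$. Suppose that $x_{ki}\ne0$, where $i\in\mathcal G$ is matched to row $j$. With $t=x_{ki}/x_{ji}$, replace

$$\mathbf d_j\ \text{ by }\ \mathbf d_j+t\mathbf d_k,\qquad x^k\ \text{ by }\ x^k-tx^j.$$

The product is unchanged, and the cost changes by at most $|t|(1/10-2/3+1/10)<0$. This contradicts optimality.

The square submatrix of $X$ on $\mathcal G$ and its matched rows is strictly diagonally dominant, and hence invertible. Solving for $D_{\mathcal G}$ places it, modulo $F$, in the span of $Y$ and $O(m)$ other atoms. It therefore has at least $n/2$ atoms and rank at most $h^2m+O(m)$. This proves Proposition 2. ■
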